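# Stability Limits of Affine Combinations of Diffusion LMS Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Chen, Richard, Chen and Sayed combine two diffusion LMS strategies through an affine coefficient adapted by a power-normalized or a sign-regressor rule. They derive stable step-size ranges under simplifying approximations. We study the exact recursions, for independent data and two strategies satisfying an explicit distinctness condition. With Gaussian data, the sign-regressor scheme has no mean-square stable step-size: its excess mean-square error (EMSE) at time $n$ is $\exp(n^2\log n+O(n^2))$. For adapt-then-combine strategies with suitably bounded, continuously distributed regressors and a common noise shape $z$, a stable step-size exists if and only if $\mathbb E\exp(\theta|z|^{4/(K+2)})<\infty$ for some $\theta>0$. Here $K$ is the size of the smaller of the two cooperating clusters containing the node. The power-normalized scheme is stable on six times the published range when its components contract in a moment of order above four. A two-node example shows that this range cannot be enlarged in general.

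## I. INTRODUCTION

Diffusion strategies let the agents of a network learn from streaming data by exchanging estimates with their neighbors [2]. Since no single strategy suits every environment, Jin et al. [1] run two of them in parallel and let each node learn an affine combination of their outputs. This extends convex and affine combinations of stand-alone filters [3], [4], [7], and uses the power-normalized and sign-regressor rules of [5], [6].

The analysis in [1] gives a nonempty range of mean-square stable step-sizes for each rule. It also concludes that both rules are universal, meaning that at steady state they do at least as well as the better component. Following [6], it treats the combination coefficient as independent of the component errors, and those errors as Gaussian. Later work on universal networks also uses slow-adaptation approximations [8]. To our knowledge, the stability of the two rules has not been determined without such approximations.

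Two earlier rigorous results are closest to ours. Nascimento and Bermudez [9] showed that the least-mean fourth filter with Gaussian input diverges with positive probability for every step-size. The instability found here is different, because it occurs even when the error stays bounded in probability. Durmus et al. [10] gave sufficient conditions for moment stability of linear recursions driven by a Markov chain, and a counterexample driven by a chain that is not geometrically ergodic. Their conditions give the random coefficient all exponential moments at steady state. Our criterion is necessary and sufficient for the scheme at hand, and for $K\ge3$ it admits coefficients with no exponential moment.

This work makes three contributions, each for independent data and distinct strategies as defined in Section II.

- **Gaussian data.** On any network, every absolute moment of the sign-regressor error diverges for every step-size, and we find the growth rate. The squared error averaged over $T$ steps is almost surely at least $\exp(c\log^2T)$ for large $T$.
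- **Bounded regressors.** For adapt-then-combine strategies under assumption A4, we give the exact noise condition for a stable sign-regressor step-size to exist. It depends on how many nodes cooperate.
- **Power normalization.** For components that contract in a moment of order above four, we prove stability for $\nu\le2(1-\eta)$, compared with $\nu<(1-\eta)/3$ in [1]. The constant 2 is optimal over this class.

**Notation.** Vectors and matrices are in boldface. The all-one vector is $\mathbf 1$, and $\mathbf e$ is the first unit vector of $\mathbb R^L$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random quantity. The data before time $n$ generate $\mathcal F_n$, and $\mathbb E_n,\mathbb P_n$ are conditional on $\mathcal F_n$. The constants $c,C>0$ and $\rho\in(0,1)$ may change between lines. They may depend on the model and the algorithm, but not on time or on the free parameters of a proof.

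## II. NETWORK MODEL AND COMBINATION FRAMEWORK

### A. Network model and diffusion LMS

Each of $N$ nodes observes $d_{\ell,n}=\mathbf x_{\ell,n}^\top\mathbf w_\ell^\star+z_{\ell,n}$, where $\mathbf w_\ell^\star\in\mathbb R^L$ is fixed. Initial conditions are deterministic.

**A1** (*Independent data*): All regressors $\mathbf x_{\ell,n}$ and noise samples $z_{\ell,n}$ are mutually independent and zero-mean, with laws that do not depend on $n$. Regressor covariances are positive definite, and noise variances are finite and positive.

A diffusion LMS strategy has step-sizes $\mu_\ell>0$, left stochastic matrices $\mathbf A_1,\mathbf A_2$ and a right stochastic matrix $\mathbf C$:

$$
\begin{aligned}
\boldsymbol\phi_{\ell,n}&=\textstyle\sum_m a_{1,m\ell}\,\mathbf w_{m,n},\\
\boldsymbol\psi_{\ell,n+1}&=\boldsymbol\phi_{\ell,n}+\mu_\ell\textstyle\sum_m c_{m\ell}\,\mathbf x_{m,n}(d_{m,n}-\mathbf x_{m,n}^\top\boldsymbol\phi_{\ell,n}),\\
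\mathbf w_{\ell,n+1}&=\textstyle\sum_m a_{2,m\ell}\,\boldsymbol\psi_{m,n+1}.
\end{aligned}\tag{1}
$$

By adapt-then-combine (ATC) we mean the case $\mathbf A_1=\mathbf C=\mathbf I$. Two strategies, marked by superscripts $(1)$ and $(2)$, run on the same data.

### B. Affine combination schemes

The combination layer does not feed back into (1), so we fix one node $k$. Its estimate is $\mathbf w_{k,n}=\gamma_n\mathbf w^{(1)}_{k,n}+(1-\gamma_n)\mathbf w^{(2)}_{k,n}$. Define

$$
\boldsymbol\Delta_n=\mathbf w^{(1)}_{k,n}-\mathbf w^{(2)}_{k,n},\qquad u_n=\mathbf x_{k,n}^\top\boldsymbol\Delta_n,\qquad e^{(2)}_n=d_{k,n}-\mathbf x_{k,n}^\top\mathbf w^{(2)}_{k,n}.
$$

Both schemes of [1] have a step-size $\nu>0$ and can be written as

$$
\gamma_{n+1}=(1-a_n)\gamma_n+b_n.\tag{2}
$$

In the *power-normalized scheme*, with $\varepsilon>0$, $0<\eta<1$ and $p_{-1}\ge0$,

$$
a_n=\frac{\nu u_n^2}{\varepsilon+p_n},\qquad b_n=\frac{\nu u_ne_n^{(2)}}{\varepsilon+p_n},\qquad p_n=\eta p_{n-1}+(1-\eta)u_n^2.\tag{3}
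$$

In the *sign-regressor scheme*,

$$
a_n=\nu|u_n|,\qquad b_n=\nu e_n^{(2)}\operatorname{sgn}u_n.\tag{4}
$$

The a priori error and the EMSE are

$$
\tilde e_n=\mathbf x_{k,n}^\top(\mathbf w_k^\star-\mathbf w^{(2)}_{k,n})-\gamma_nu_n,\qquad J_n=\mathbb E\,\tilde e_n^2.\tag{5}
$$

A scheme is *mean-square stable* at node $k$ if $\sup_nJ_n<\infty$. Under A1, this is equivalent to a bounded mean-square deviation.

### C. Conditions on the component strategies

For $i=1,2$ and $j\ge1$, let

$$
\mathbf P_i=\mathbf A_2^{(i)\top}\operatorname{diag}\{\mu^{(i)}_\ell c^{(i)}_{k\ell}\}_{\ell=1}^N\,\mathbf A_1^{(i)\top},\qquad \tau_j=[\mathbf P_1^j\mathbf 1-\mathbf P_2^j\mathbf 1]_k.
$$

The condition $\tau_1\ne0$ says that the two estimates at node $k$ weight that node's newest measurement differently. Result 3 uses a stronger form.

**A2** (*Distinct strategies*): There is $c>0$ such that $|\tau_j|\ge c^j$ for all $j\ge1$.

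*Remark 1:* For ATC strategies, $\tau_j=\kappa_1^j-\kappa_2^j$ with $\kappa_i=\mu_k^{(i)}a^{(i)}_{2,kk}$. Both conditions then reduce to $\kappa_1\ne\kappa_2$.

A2 is also generic whenever $a_{1,kk},a_{2,kk},c_{kk}>0$ in both strategies. Indeed, multiply all step-sizes of strategy 2 by $\theta>0$. Then $\tau_j=[\mathbf P_1^j\mathbf 1]_k\,(1-(\theta/\theta_j)^j)$ for a bounded positive sequence $\theta_j$, so $|\tau_j|\ge c^j|\theta-\theta_j|$. By the Borel–Cantelli lemma, $\inf_jj^2|\theta-\theta_j|>0$ for almost every $\theta$.

**A3($q$)** (*Contracting components*, $q\ge2$): The regressors have finite moments of order $2q$ and the noise of order $q$. For all $i$ and $\ell$,

$$
\max_{\|\mathbf a\|=1}\mathbb E\Big\|\Big(\mathbf I-\mu_\ell^{(i)}\sum_mc^{(i)}_{m\ell}\mathbf x_{m,n}\mathbf x_{m,n}^\top\Big)\mathbf a\Big\|^q<1.
$$

Given the moments, a first-order expansion in $\mu_\ell^{(i)}$ shows that this holds for small step-sizes, provided no column of $\mathbf C^{(i)}$ vanishes.

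## III. THEORETICAL ANALYSIS OF POWER-NORMALIZED SCHEME

**Stability Analysis Result 1: (Stable range)** Assume A1, $\tau_1\ne0$, and A3($q$) for some $q>4$. If $0<\nu\le2(1-\eta)$, scheme (3) satisfies $\sup_n\mathbb E\gamma_n^4<\infty$ and $\sup_nJ_n<\infty$ for all initial conditions.

*Proof:* See Appendix B. ∎

**Stability Analysis Result 2: (Optimality of the range)** Let $\varepsilon>0$, $0<\eta<1$ and $\nu>2(1-\eta)$. There is a two-node network with bounded data satisfying A1, and a pair of ATC strategies started at zero, with the following property. For every common step-size $\mu\in(0,1]$, A2 and all A3($q$) hold, yet scheme (3) has $\sup_nJ_n=\infty$ at node 1 for all but at most one value of $\gamma_0$.

*Proof:* See Appendix B. ∎

The limit $2(1-\eta)$ is a worst case over data laws. A particular law may allow larger step-sizes.

## IV. THEORETICAL ANALYSIS OF SIGN-REGRESSOR SCHEME

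### A. Gaussian data

**Stability Analysis Result 3: (No stable step-size)** Assume A1 and A2, with Gaussian regressors and noise. Consider scheme (4) with any $\nu>0$ and any initial conditions.

(a) For every $q>0$,

$$
\log\mathbb E|\tilde e_n|^q=\tfrac q2\,n^2\log n+O(n^2).
$$

(b) For all large $t$, and almost surely for all large $T$,

$$
\liminf_{n\to\infty}\mathbb P\{|\tilde e_n|\ge t\}\ge e^{-C\sqrt{\log t}},\qquad \frac1T\sum_{n<T}\tilde e_n^2\ge e^{c\log^2T}.
$$

(c) If in addition A3(2) holds and $\nu$ is small enough, both orders in (b) are exact. For all large $t$, and almost surely for all large $T$,

$$
\sup_n\mathbb P\{|\tilde e_n|\ge t\}\le e^{-c\sqrt{\log t}},\qquad \frac1T\sum_{n<T}\tilde e_n^2\le e^{C\log^2T}.
$$

*Proof:* See Appendix C. ∎

*Remark 2:* Results 6 and 8 of [1] predict mean-square stability for $\nu<(2/(\pi\sup_n\mathbb Eu_n^2))^{1/2}$, a nonempty range under A3(2). Part (a) shows that the approximations behind this prediction cannot be removed on any smaller range. The same holds for the universality of this scheme in EMSE. The moments of $\gamma_n$ are unbounded too, since $\gamma_{n+1}-\gamma_n=\pm\nu(\tilde e_n+z_{k,n})$ almost surely for $n\ge1$.

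*Remark 3:* A run of $n$ large regressors has probability $e^{-O(n)}$ and makes the component errors exponentially large. This is Kesten's mechanism for power tails [11]. Recursion (2) then multiplies these errors together, producing a burst of size $e^{cn^2}$. The resulting square root in (b) parallels the tail of the area under a reflected random walk [12].

### B. Bounded regressors

We next exclude such runs by making every LMS step nonexpansive.

**A4** (*Bounded regressors*):

1. Both strategies are ATC, and each $\mathbf A_2^{(i)}$ has a positive diagonal and a symmetric zero pattern.
2. Each regressor has a bounded density that is bounded away from zero near the origin, and $\mu_\ell^{(i)}\|\mathbf x_{\ell,n}\|^2\le1$.
3. Each $z_{\ell,n}$ is distributed as $\sigma_{z,\ell}\,z$, for one random variable $z$.

Let the cluster $\mathcal C_i$ be the connected component of $k$ in the graph of $\mathbf A_2^{(i)}$, and let $K=\min\{|\mathcal C_1|,|\mathcal C_2|\}$.

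**Stability Analysis Result 4: (Exact noise condition)** Assume A1, A4 and $\kappa_1\ne\kappa_2$. If

$$
\mathbb E\exp\big(\theta|z|^{4/(K+2)}\big)<\infty\quad\text{for some }\theta>0,\tag{6}
$$

then scheme (4) is mean-square stable at node $k$ for all sufficiently small $\nu>0$. If (6) fails, then $\sup_nJ_n=\infty$ for every $\nu>0$. Both statements hold for all initial conditions.

*Proof:* See Appendices D and E. ∎

*Remark 4:* The exponent comes from the following balance. A noise impulse of size $Z$ leaves a cluster with an error of order $Z$. This error survives for about $\delta^{-2}$ steps if all $K$ regressors have a component of at most $\delta$ along it. Each such step has probability of order $\delta^K$ and multiplies $\gamma_n^2$ by about $(\nu\delta Z)^2$. The two effects balance at $\delta\asymp Z^{-2/(K+2)}$, which allows growth for about $Z^{4/(K+2)}$ steps.

## V. EXAMPLES

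Consider a connected network with $N\ge2$ and fixed targets.

**Non-cooperative LMS with averaging ATC.** This is the first pair of strategies simulated in [1]. With a common step-size, $\kappa_1\ne\kappa_2$ at every node, so Result 3 applies to Gaussian data. Now let the regressors be uniform on a centered cube small enough for A4. Then $K=1$ and the critical exponent is $4/3$. Gaussian noise admits a stable sign-regressor step-size, while Laplacian noise admits none. The same conclusions hold for two stand-alone LMS filters with different step-sizes.

**Two averaging ATC strategies with different step-sizes.** With the same uniform regressors, $K=N$, so Laplacian noise now admits a stable step-size. More generally, noise with tail $\mathbb P\{|z|>t\}=e^{-t^r}$ admits one exactly when $N\ge4/r-2$.

**Student noise with five degrees of freedom.** With the uniform regressors, neither pair admits a stable sign-regressor step-size, whatever $N$ is. The power-normalized scheme is stable for both pairs when $\nu\le2(1-\eta)$, since A3($q$) holds for $2\le q<5$.

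## VI. CONCLUSION AND PERSPECTIVES

The two schemes look alike under the usual approximations, but their exact behavior differs. Under the stated assumptions, the power-normalized range grows by a factor of six and no further. The sign-regressor range is empty for Gaussian data, and under A4 it is nonempty exactly when (6) holds.

We have not estimated the constants in Result 3. For small step-sizes the bursts may be too rare to appear in simulations, and the models of [1] may still describe typical runs well. Projecting $\gamma_n$ onto a bounded interval restores stability under A3(2). Convergence of the signed mean and the best power-normalized range for Gaussian regressors are not settled here.

## Appendix A: Preliminary Lemmas

Put $\mathbf v^{(i)}_{\ell,n}=\mathbf w^{(i)}_{\ell,n}-\mathbf w_k^\star$. These vectors obey (1) with $d_{\ell,n}$ replaced by

$$
\zeta_{\ell,n}=z_{\ell,n}+\mathbf x_{\ell,n}^\top(\mathbf w_\ell^\star-\mathbf w_k^\star).
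$$

Stacking both strategies gives $\mathbf s_{n+1}=\mathbf B_n\mathbf s_n+\mathbf g_n$ with i.i.d. pairs $(\mathbf B_n,\mathbf g_n)$. Write $\mathbf x_n,\mathbf z_n,\boldsymbol\zeta_n$ for the stacked data. A *window* $I$ is a set of consecutive times, and $\Pi_I=\prod_{n\in I}(1-a_n)$. By (2),

$$
\gamma_n=\Pi_{[0,n)}\gamma_0+\sum_{j<n}\Pi_{(j,n)}b_j.\tag{7}
$$

**Lemma 1.** For $j\ge1$, $u_{m+j}$ is affine in $z_{k,m}$. Its slope $h_j$ is a polynomial in the regressors at times $m,\dots,m+j$, and $h_1=\tau_1\mathbf x_{k,m+1}^\top\mathbf x_{k,m}$. In the variables $y_r=\mathbf e^\top\mathbf x_{k,m+r}$, $0\le r\le j$, its degrees are at most $1,2,\dots,2,1$. The coefficient of $y_0y_1^2\cdots y_{j-1}^2y_j$ is $(-1)^{j-1}\tau_j$, whatever the other coordinates are.

*Proof:* In strategy $i$, the derivative of the state at time $m+1$ with respect to $z_{k,m}$ is $(\mathbf P_i\mathbf 1)\otimes\mathbf x_{k,m}$. Step $m+r$ multiplies it by a matrix that is quadratic in $y_r$, with leading coefficient $-\mathbf P_i\otimes\mathbf e\mathbf e^\top$. Take block $k$, multiply by $\mathbf x_{k,m+j}^\top$, and subtract the two strategies. ∎

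**Lemma 2.** Assume A1 and $\tau_1\ne0$. There are $c_0\in(0,1)$ and $c_1>0$ such that $\mathbb P_n\{|u_{n+1}|\ge c_0\}\ge c_0$, and such that $G_I=\#\{n\in I:|u_n|\ge c_0\}$ satisfies $\mathbb Ee^{-G_I}\le Ce^{-c_1|I|}$.

*Proof:* The slope $\tau_1\mathbf x_{k,n+1}^\top\mathbf x_{k,n}$ is independent of $\mathcal F_n$ and has a positive second moment. Since $z_{k,n}$ is not constant, $\inf_y\mathbb P\{|z_{k,n}-y|\ge c\}\ge c$ for some $c>0$. Conditioning on all data except $z_{k,n}$ gives the first claim. Applying it at every second time in $I$ gives $\mathbb Ee^{-G_I}\le(1-c_0(1-e^{-1}))^{\lfloor|I|/2\rfloor}$. ∎

**Lemma 3.** Assume A1 and A3($q$), and define $p_n$ by (3). Then $\|\mathbf s_n\|_q$ and $\mathbb Ep_n$ are bounded. Moreover, there is $\lambda>0$ such that $H_I(R)=\#\{n\in I:p_n>R\}$ satisfies

$$
\mathbb Ee^{\lambda H_I(R)}\le Ce^{C|I|/R}\qquad\text{for all windows }I\text{ and all }R\ge1.
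$$

*Proof:* Minkowski's inequality and A3($q$) give

$$
\max_\ell\|\mathbf v^{(i)}_{\ell,n+1}\|_q\le\rho\max_\ell\|\mathbf v^{(i)}_{\ell,n}\|_q+C.
$$

The same argument without forcing shows that $Q(\mathbf s)=\sum_{n\ge0}\mathbb E\|\mathbf B_{n-1}\cdots\mathbf B_0\mathbf s\|^2$ is a finite, positive definite quadratic form. Since $\mathbb EQ(\mathbf B_0\mathbf s)=Q(\mathbf s)-\|\mathbf s\|^2$, we get $\mathbb E_nQ(\mathbf s_{n+1})\le\rho Q(\mathbf s_n)+C$.

Also $\mathbb E_nu_n^2\le CQ(\mathbf s_n)$. For large $M$, the process $V_n=MQ(\mathbf s_n)+p_{n-1}$ therefore satisfies the drift condition [14]

$$
\mathbb E_nV_{n+1}\le\rho V_n+C.
$$

In particular, $\mathbb EV_n$ is bounded. With $e^{-\lambda}=(1+\rho)/2$,

$$
\mathbb E_n(V_{n+1}+R)\le(1+C/R)(\rho V_n+R)\le e^{C/R-\lambda1\{V_n>R\}}(V_n+R).
$$

Iterate over the window $I+1$, divide by $R$, and use $p_n\le V_{n+1}$. ∎

None of the constants in these lemmas depends on $\nu$.

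## Appendix B: Proof of Stability Analysis Results 1 & 2

**Result 1.** Since $(1-\eta)u_n^2\le p_n$, we have

$$
0\le a_n\le\frac{2p_n}{\varepsilon+p_n},\qquad |b_n|\le C|e_n^{(2)}|.
$$

Thus $|\Pi_I|\le1$, and $\|b_n\|_q$ is bounded.

Fix $R$ large. By Lemmas 2 and 3 and Markov's inequality, $G_I\ge c_1|I|/2$ and $H_I(R)\le c_1|I|/4$ outside an event of probability $Ce^{-c|I|}$. In that case at least $c_1|I|/4$ times in $I$ satisfy

$$
\frac{\nu c_0^2}{\varepsilon+R}\le a_n\le\frac{2R}{\varepsilon+R},
$$

and at these times $|1-a_n|\le\rho$. Hence $\|\Pi_I\|_r\le Ce^{-c|I|}$, where $r$ is defined by $1/r+1/q=1/4$. Hölder's inequality in (7) now bounds $\|\gamma_n\|_4$. Finally, $J_n\le C\,\mathbb E[(1+\gamma_n^2)\|\mathbf s_n\|^2]$ is bounded by the Cauchy–Schwarz inequality.

**Result 2.** Take $L=1$, $k=1$, $w_1^\star=0$ and $w_2^\star=M\ge12$. Let $x_{2,n}$ and both noises be uniform on $\{\pm1\}$. Let $x_{1,n}$ be symmetric on $\{0,\pm1\}$, with $\mathbb P\{x_{1,n}\ne0\}=\delta$. Use $\mathbf A_2^{(1)}=\mathbf I$ and $\mathbf A_2^{(2)}=\frac12\mathbf 1\mathbf 1^\top$. Then $\kappa_1=\mu$ and $\kappa_2=\mu/2$, and all A3($q$) hold.

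We always have $|w^{(1)}_{1,n}|\le1$. At each step, the common estimate of strategy 2 moves a fraction $\mu/2$ or $\mu$ of the way to a point of $[M/2-1,M+1]$. So from some deterministic time on,

$$
|\Delta_n|\ge M/4,\qquad p_n\le4M^2.
$$

After that time, a nonzero $x_{1,n}$ preceded by $m$ zeros gives

$$
a_n\ge\frac{\nu}{16\varepsilon/M^2+64\eta^{m+1}+1-\eta}.
$$

Choose $M$ and $m$ so that the right side exceeds 2. At such times $(1-a_n)^2\ge\chi$ for a constant $\chi>1$.

Now take a window $I$ of length $T$, where $\chi(T-m)>T$. Keep only the outcomes with no nonzero regressor at node 1, or with exactly one, placed after the first $m$ positions. Conditionally on the past, $\Pi_I^2$ has mean at least

$$
(1-\delta)^T+\chi(T-m)\delta(1-\delta)^{T-1}=1+[\chi(T-m)-T]\delta+O(\delta^2).
$$

This exceeds 1 for small $\delta$, and none of $M,m,T,\delta$ depends on $\mu$. Any fixed number of additional factors equal 1 with a fixed positive probability, so $\mathbb E\Pi_{[0,n)}^2\to\infty$.

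For initial values $\gamma_0\ne\gamma_0'$, the two errors differ by $\pm(\gamma_0-\gamma_0')\Pi_{[0,n)}u_n$. The second moment of this difference diverges. Hence at most one initial value has bounded $J_n$.

## Appendix C: Proof of Stability Analysis Result 3

The lower bounds follow from one estimate. For all integers $m,n\ge1$ and all $R\ge1$,

$$
\mathbb P_m\big\{|\tilde e_{m+n}|\ge(cR^2)^{n(n+1)/2}\big\}\ge e^{-CR^2n}.\tag{8}
$$

**1) Dependence on one noise sample.** Freeze all data except $t=z_{k,m}$. The variable $u_m$ does not depend on $t$. It is almost surely nonzero, by Lemma 1 applied to the Gaussian sample $z_{k,m-1}$. Hence $\gamma_{m+1}=\pm\nu t+\text{const}$.

Suppose $h_1\cdots h_n\ne0$. The zeros of the affine functions $u_{m+1},\dots,u_{m+n}$ cut $[0,1]$ into at most $n+1$ intervals. On each interval their signs are fixed, so $a_{m+j}$ and $b_{m+j}$ are affine in $t$. By induction in (2), $\gamma_{m+j}$ is there a polynomial of degree $j$ with leading coefficient $\pm\nu^jh_1\cdots h_{j-1}$. By (5), $\tilde e_{m+n}$ has degree $n+1$ and leading coefficient $\pm\nu^nh_1\cdots h_n$.

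The polynomials representing $\tilde e_{m+n}$ have at most $(n+1)^2$ complex roots in total. Remove from $[0,1]$ all points within $(2n+2)^{-2}$ of a root. A set of length at least $1/2$ remains. Thus, with conditional probability at least $c$,

$$
|\tilde e_{m+n}|\ge\nu^n(2n+2)^{-2n-2}\,|h_1\cdots h_n|.\tag{9}
$$

**2) Size of the slopes.** Let $\mathbb Q$ be the law under which all regressor coordinates at times $m,\dots,m+n$ are independent and uniform on $[-R,R]$. For one such coordinate $y$ and any complex $\omega$,

$$
\mathbb E_{\mathbb Q}\log|y-\omega|\ge\log(R/e).
$$

Factor $h_j$ as a polynomial in $y_j$ and integrate over $y_j$. Repeat with its leading coefficient and $y_{j-1}$, and continue down to $y_0$. Lemma 1 and A2 give

$$
\mathbb E_{\mathbb Q}\log|h_j|\ge\log|\tau_j|+2j\log(R/e)\ge j\log(cR^2).
$$

On the cube we also have $|h_j|\le(CR^2)^j$. Put $S=n(n+1)/2$. The nonnegative variable $S\log(CR^2)-\log|h_1\cdots h_n|$ has $\mathbb Q$-mean at most $S\log(C/c)$. By Markov's inequality, $|h_1\cdots h_n|\ge(c^2R^2/C)^S$ with $\mathbb Q$-probability at least $1/2$.

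On the cube, the Gaussian density is at least $e^{-CR^2n}$ and the density of $\mathbb Q$ is at most 1. These regressors are independent of $\mathcal F_m$. The prefactor in (9) is at least $c^S$, so (8) follows.

**3) Part (a).** Taking $m=1$ and $R^2=n$ in (8) gives the lower bound.

For the upper bound, let $Y_j=C(1+\|\mathbf x_j\|^2+\|\mathbf z_j\|^2)$ with $C$ large. Then $1+\|\mathbf s_{j+1}\|\le Y_j(1+\|\mathbf s_j\|)$. Both $1+|\gamma_{j+1}|$ and $|\tilde e_j|$ are at most $Y_j(1+\|\mathbf s_j\|)(1+|\gamma_j|)$. Therefore

$$
|\tilde e_n|\le C^{n+1}\prod_{j=0}^nY_j^{\,n+1-j}.
$$

The $Y_j$ are independent, and $\mathbb EY_j^{qr}\le(Cr)^{qr}$ for $r\ge1$. The claim follows from $\sum_{r\le n+1}r\log(Cr)=\frac12n^2\log n+O(n^2)$.

**4) Part (b).** For a fixed large $R$, (8) gives

$$
\mathbb P_m\{|\tilde e_{m+n}|\ge e^{n^2}\}\ge e^{-C_1n}.
$$

Taking $n=\lceil\sqrt{\log t}\,\rceil$ proves the tail bound.

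Next take $n=\lfloor(\log T)/(2C_1)\rfloor$ and split $[1,T)$ into blocks of length $n+1$. The probability that no block contains an error of size at least $e^{n^2}$ is at most $\exp(-c\sqrt T/\log T)$. This is summable in $T$. By the Borel–Cantelli lemma, the time average is eventually at least $e^{2n^2}/T\ge e^{c\log^2T}$.

**5) Part (c).** Let $\nu\le1/2$. Define an auxiliary $p_n$ by (3) with $\eta=1/2$ and $p_{-1}=0$, and put $R_r=e^{2r}/(2\nu^2)$ for integers $r\ge0$. Then $\nu|u_n|>e^r$ implies $p_n>R_r$. Treating the cases $\nu|u_n|\le1$ and $\nu|u_n|>1$ separately gives

$$
\log|1-a_n|\le-\nu c_0\,1\{|u_n|\ge c_0\}+2\sum_{r\ge0}1\{p_n>R_r\}.\tag{10}
$$

Fix $n$ and $y\ge1$. For $1\le m\le n$, put $I_m=[n-m,n)$ and $y_m=y+\log m$. By Lemmas 2 and 3 and Markov's inequality, each of the following fails with probability at most $Ce^{-2y_m}$:

- $G_{I_m}\ge c_1m-2y_m$;
- $\lambda H_{I_m}(R_r)\le Cm/R_r+3y_m$ for all $r\le2y_m$;
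- $H_{I_m}(R_r)=0$ for all $r>2y_m$;
- $|b_{n-m}|\le e^{y_m}$.

So all four hold for every $m$ with probability at least $1-Ce^{-2y}$. On that event, summing (10) gives

$$
\log|\Pi_{I_m}|\le-(c_0c_1\nu-C\nu^2)m+Cy_m^2,
$$

with $C$ independent of $\nu$. For small $\nu$, the bracket is positive. Using $y_m^2\le2y^2+2\log^2m$ in (7), we get $|\gamma_n|\le e^{Cy^2}$.

Also $\|\mathbf x_{k,n}\|\|\mathbf s_n\|\le e^y$ outside an event of probability $Ce^{-2y}$. Hence, uniformly in $n$,

$$
\mathbb P\{|\tilde e_n|\ge e^{Cy^2}\}\le Ce^{-2y}.
$$

This is the tail bound. Taking $y=\log n$ and applying the Borel–Cantelli lemma bounds the time average.

## Appendix D: Proof of Stability Analysis Result 4, Sufficiency

**1) Geometry of a cluster.** This step is also used in Appendix E. Consider one strategy on its cluster $\mathcal C$, which evolves without input from other nodes. Let $\pi$ be the positive probability vector with $\sum_\ell a_{2,m\ell}\pi_\ell=\pi_m$. For a family $\mathbf f=(\mathbf f_\ell)_{\ell\in\mathcal C}$, define

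$$
\bar{\mathbf f}=\sum_\ell\pi_\ell\mathbf f_\ell,\qquad\|\mathbf f\|_\pi^2=\sum_\ell\pi_\ell\|\mathbf f_\ell\|^2,\qquad\Omega(\mathbf f)=\|\mathbf f-\bar{\mathbf f}\|_\pi.
$$

The combination step preserves $\bar{\mathbf f}$ and, by Jensen's inequality, does not increase $\|\mathbf f\|_\pi$. Equality forces $\mathbf f$ to be constant on each neighborhood, and hence on $\mathcal C$. By compactness, this step contracts $\Omega$ by a factor $\rho<1$.

Since $\mu_\ell\|\mathbf x_\ell\|^2\le1$, expanding the square in the adaptation step gives the LMS energy inequality [13]:

$$
\|\boldsymbol\psi_\ell\|^2\le\|\mathbf v_\ell\|^2-\mu_\ell(\mathbf x_\ell^\top\mathbf v_\ell)^2+\mu_\ell\zeta_\ell^2.\tag{11}
$$

Here $\boldsymbol\psi_\ell$ is also centered at $\mathbf w_k^\star$. Finally, A4 gives, for all unit vectors $\mathbf a$ and $0<\delta\le1$,

$$
c\delta\le\mathbb P\{|\mathbf x_{\ell,n}^\top\mathbf a|\le\delta\}\le C\delta.\tag{12}
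$$

**2) Energy and dissipation.** Define

$$
V_n=\sum_{i=1}^2\|\mathbf v_n^{(i)}\|^2_{\pi^{(i)}},\qquad D_n^2=\sum_{i=1}^2\Big[\Omega(\mathbf v_n^{(i)})^2+\sum_{\ell\in\mathcal C_i}(\mathbf x_{\ell,n}^\top\mathbf v^{(i)}_{\ell,n})^2\Big].
$$

Then $u_n^2\le2D_n^2\le CV_n$. In each strategy, the combination step removes energy at least $(1-\rho^2)\Omega(\boldsymbol\psi)^2$, and

$$
\Omega(\mathbf v)^2\le2\Omega(\boldsymbol\psi)^2+C\sum_\ell(\mathbf x_\ell^\top\mathbf v_\ell)^2+C\|\boldsymbol\zeta\|^2.
$$

Together with (11) and $\|\boldsymbol\zeta_n\|\le\|\mathbf z_n\|+C$, this gives

$$
V_{n+1}\le V_n-cD_n^2+C(1+\|\mathbf z_n\|^2).\tag{13}
$$

We take $c$ small enough that $cD_n^2\le V_n$.

Suppose $D_n\le y\le\sqrt{V_n}/2$, and let $i$ be the strategy with the larger energy. Then $\|\bar{\mathbf v}_n^{(i)}\|^2\ge V_n/4$, while $|\mathbf x_{\ell,n}^\top\bar{\mathbf v}_n^{(i)}|\le Cy$ at all $|\mathcal C_i|\ge K$ nodes of its cluster. Independence and (12) yield

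$$
\mathbb P_n\{D_n\le y\}\le C\big(y/\sqrt{V_n}\big)^K.\tag{14}
$$

For larger $y$, this bound is trivial.

**3) Exponential drift.** Put $\beta=2/(K+2)$, $U_n=1+V_n$ and $F_n=\exp(\theta U_n^\beta)$. By (13), and by subadditivity and concavity of $x^\beta$,

$$
F_{n+1}\le CF_n\,e^{-\lambda_nD_n^2}\,e^{C\theta\|\mathbf z_n\|^{2\beta}},\qquad\lambda_n=c\beta\theta U_n^{\beta-1}.
$$

The last factor is independent of $(\mathcal F_n,\mathbf x_n)$. By (6), we can fix $\theta$ so small that it is square integrable.

Integrating (14) gives $\mathbb E_ne^{-\lambda_nD_n^2/2}\le\min\{1,C(\lambda_nV_n)^{-K/2}\}$. Since $\beta K/2=1-\beta$, this is at most $CU_n^{\beta-1}$. Using also $D^2e^{-\lambda D^2}\le\lambda^{-1}e^{-\lambda D^2/2}$, we obtain

$$
\mathbb E_nF_{n+1}\le CU_n^{\beta-1}F_n\le\tfrac14F_n+C,\qquad\mathbb E_n[u_n^2F_{n+1}]\le CF_n.\tag{15}
$$

The first bound also holds with $2\theta$ in place of $\theta$, so $\mathbb EF_n^2$ is bounded. No constant so far depends on $\nu$.

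**4) Contraction of the coefficient.** Let $\varphi_n=\mathbb E_n\min\{|u_n|,1\}$. Lemma 2 gives $\mathbb E_n\varphi_{n+1}\ge c_0^2$. For $\nu\le1/2$, define

$$
W_n=1-\nu\varphi_n+\nu^{3/2}F_n.
$$

We have $(1-a_n)^2\le1-2\nu\min\{|u_n|,1\}+\nu^2u_n^2$ and $1+u_n^2\le CF_n$. With (15), for small $\nu$,

$$
\begin{aligned}
\mathbb E_n[(1-a_n)^2W_{n+1}]&\le1-2\nu\varphi_n-c_0^2\nu+C\nu^2F_n+\nu^{3/2}(F_n/4+C)\\
&\le1-\nu\varphi_n-c_0^2\nu/2+\nu^{3/2}F_n/2\\
&\le(1-c_0^2\nu/2)\,W_n.
\end{aligned}
$$

Since $b_n^2\le C(z_{k,n}^2+V_n)$, the Cauchy–Schwarz inequality bounds $\mathbb E[b_n^2W_{n+1}]$ uniformly. Minkowski's inequality in (2) then gives

$$
\big\|\gamma_{n+1}\sqrt{W_{n+1}}\big\|_2\le(1-c_0^2\nu/2)^{1/2}\big\|\gamma_n\sqrt{W_n}\big\|_2+C.
$$

Thus $\mathbb E[\gamma_n^2W_n]$ is bounded. Since $V_n\le C\nu^{-3/2}W_n$, so is $J_n\le C\,\mathbb E[(1+\gamma_n^2)V_n]$.

## Appendix E: Proof of Stability Analysis Result 4, Necessity

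Let $t=z_{k,1}$ and $\alpha=4/(K+2)$. If (6) fails, then

$$
\limsup_{Z\to\infty}e^{\theta Z^\alpha}\,\mathbb P\{|t|\ge Z\}=\infty\qquad\text{for every }\theta>0.\tag{16}
$$

**1) Separating the strategies.** For $n\ge2$, the state $\mathbf v_n^{(i)}$ is affine in $t$. Its slope $\mathbf f_n^{(i)}$ is a continuous function of the regressors at times $1,\dots,n-1$. For an ordering $(i,i')$ of the two strategies, put

$$
\Gamma(\mathbf f)=\|\bar{\mathbf f}^{(i)}\|-\frac{\Omega(\mathbf f^{(i)})}{\sqrt{\pi_k^{(i)}}}-\max_{\ell\in\mathcal C_{i'}}\|\mathbf f_\ell^{(i')}\|.
$$

By the triangle inequality, $\Gamma(\mathbf f)\le\|\mathbf f_k^{(1)}-\mathbf f_k^{(2)}\|$. We construct an ordering with $|\mathcal C_i|=K$, and regressors for which $\Gamma(\mathbf f_n)$ has a positive limit. Take $\mathbf x_{k,1}=r\mathbf e$ with $r>0$ small, and set all unspecified regressors to zero.

- *Case 1: $\mathcal C_1\ne\mathcal C_2$.* Choose $i$ with $|\mathcal C_i|=K$ and a node $m\in\mathcal C_{i'}\setminus\mathcal C_i$. Set $\mathbf x_{m,n}=r\mathbf e$ for $n\ge2$. Then $\mathbf f_n^{(i)}$ tends to a nonzero constant family. The family $\mathbf f_n^{(i')}$ tends to zero, because it is repeatedly multiplied by an irreducible substochastic matrix with some row sum below 1.
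- *Case 2: $\mathcal C_1=\mathcal C_2$.* Set $\mathbf x_{k,2}=y\mathbf e$ with $y\in\{0,r\}$. In strategy $j$, every slope tends to $\pi_k^{(j)}\mu_k^{(j)}r(1-\kappa_jy^2)\mathbf e$. Since $\kappa_1\ne\kappa_2$, the two limits have different norms for at least one choice of $y$. Let $i$ give the larger norm.

Fix $n_0\ge3$ and $\xi>0$ with $\Gamma(\mathbf f_{n_0})>3\xi$. This inequality persists on a neighborhood of the chosen regressors, which has positive probability by A4.

By Lemma 2, $\boldsymbol\Delta_1\ne0$ with positive probability. This event depends only on the data at time 0, and on it $u_1\ne0$ almost surely. By Lemma 1 and Remark 1, the slopes of $u_2,\dots,u_{n_0-1}$ in $t$ are nonzero polynomials in the regressors, so they are almost surely nonzero.

Hence there is an event $\mathcal E\in\mathcal F_{n_0}$ of positive probability, independent of $t$, on which:

- $\Gamma(\mathbf f_{n_0})>3\xi$ and $u_1\ne0$;
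- the slopes of $u_2,\dots,u_{n_0-1}$ are bounded away from zero;
- all noise samples before time $n_0$, other than $t$, are bounded by a constant.

Work on $\mathcal E\cap\{|t|\ge Z\}$ with $Z$ large, and put $\mathbf y_n=\mathbf v_n/t$. Then $\mathbf y_n$ is bounded for $n\le n_0$, and

$$
\Gamma(\mathbf y_{n_0})\ge2\xi,\qquad|\gamma_2|\ge\nu|t|/2,\qquad|u_n|\ge c|t|\quad(2\le n<n_0).\tag{17}
$$

**2) Keeping the strategies apart.** Let $\delta=\Lambda Z^{-2/(K+2)}$, where the constant $\Lambda$ is chosen in step 3. As $Z\to\infty$, we have $\delta\to0$ and $\delta Z\to\infty$. Call a time $n\ge n_0$ *good* if

$$
\|\mathbf z_n\|\le M,\qquad|\mathbf x_{\ell,n}^\top\bar{\mathbf y}_n^{(i)}|\le\delta\|\bar{\mathbf y}_n^{(i)}\|\quad(\ell\in\mathcal C_i),\qquad|u_n|\ge c_2\delta\|\boldsymbol\Delta_n\|.
$$

By (12), the two conditions on $\mathbf x_{k,n}$ hold together with conditional probability at least $c\delta-Cc_2\delta$. For fixed large $M$ and small $c_2$, each time is therefore good with conditional probability at least $c\delta^K$.

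Suppose the first $T=\lfloor c_3\delta^{-2}\rfloor$ times from $n_0$ on are good. By (11) and convexity, the maximum of $\|\mathbf y_\ell\|^2$ over either cluster increases during this run by at most $CT/Z^2=o(1)$. In particular, both families stay bounded.

In strategy $i$, the adaptation step maps $\mathbf y_\ell-\bar{\mathbf y}$ to $(\mathbf I-\mu_\ell\mathbf x_\ell\mathbf x_\ell^\top)(\mathbf y_\ell-\bar{\mathbf y})+O(\delta)$, and this matrix has norm at most 1. With $\Omega_n=\Omega(\mathbf y_n^{(i)})$, we get

$$
\Omega_{n+1}\le\rho\Omega_n+C\delta,\qquad\text{so}\qquad\Omega_{n_0+j}\le\rho^j\Omega_{n_0}+C\delta.
$$

The centroid $\bar{\mathbf y}$ changes by $\sum_\ell\pi_\ell\mu_\ell\mathbf x_\ell(\zeta_\ell/t-\mathbf x_\ell^\top\mathbf y_\ell)$. Each bracket is $O(\delta+\Omega_n)$, and each $\mathbf x_\ell$ has a component of at most $\delta$ along $\bar{\mathbf y}$. Projecting onto that direction gives

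$$
\|\bar{\mathbf y}^{(i)}_{n+1}\|\ge\|\bar{\mathbf y}^{(i)}_n\|-C\delta(\delta+\Omega_n).
$$

Summing, we find that throughout the run

$$
\Gamma(\mathbf y_n)\ge2\xi-C\delta-CT\delta^2-o(1)\ge\xi,
$$

provided $c_3$ is small and $Z$ is large. The choice of $c_3$ does not depend on $\Lambda$. Thus $\|\boldsymbol\Delta_n\|\ge\xi|t|$, and $|u_n|\ge c_2\xi\delta Z$ at every time in the run.

**3) Growth of the error.** For $2\le n<n_0+T$, both $|e_n^{(2)}|$ and $|\mathbf x_{k,n}^\top\mathbf v^{(2)}_{k,n}|$ are at most $C|t|$. By (17) and step 2, $|u_n|\to\infty$ uniformly over these times as $Z\to\infty$. Starting from $|\gamma_2|\ge\nu|t|/2$, induction in (2) and (5) gives

$$
|\gamma_{n+1}|\ge(\nu|u_n|-1-2C)|\gamma_n|\ge\tfrac12\nu|u_n||\gamma_n|\ge|\gamma_n|,\qquad|\tilde e_n|\ge\tfrac12|u_n||\gamma_n|.
$$

Hence $|\tilde e_{n_0+T-1}|\ge(c\nu\delta Z)^T$. Multiplying its square by the probability of the run,

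$$
J_{n_0+T-1}\ge\mathbb P(\mathcal E)\,\mathbb P\{|t|\ge Z\}\,\big(c\nu^2\delta^{K+2}Z^2\big)^T=\mathbb P(\mathcal E)\,\mathbb P\{|t|\ge Z\}\,\big(c\nu^2\Lambda^{K+2}\big)^T.
$$

Choose $\Lambda$ so that the last base is at least $e$. Since $T=\lfloor c_3\Lambda^{-2}Z^\alpha\rfloor$, (16) gives $\sup_nJ_n=\infty$.

## References

[1] D. Jin, J. Chen, C. Richard, J. Chen, and A. H. Sayed, "Affine combination of diffusion strategies over networks," arXiv:2002.03209, 2020.

[2] A. H. Sayed, "Diffusion adaptation over networks," arXiv:1205.4220, 2012.

[3] J. Arenas-García, A. R. Figueiras-Vidal, and A. H. Sayed, "Mean-square performance of a convex combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[4] N. J. Bershad, J. C. M. Bermudez, and J.-Y. Tourneret, "An affine combination of two LMS adaptive filters: Transient mean-square analysis," *IEEE Trans. Signal Process.*, vol. 56, 2008.

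[5] L. A. Azpicueta-Ruiz, A. R. Figueiras-Vidal, and J. Arenas-García, "A normalized adaptation scheme for the convex combination of two adaptive filters," in *Proc. IEEE ICASSP*, 2008.

[6] R. Candido, M. T. M. Silva, and V. H. Nascimento, "Transient and steady-state analysis of the affine combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 58, pp. 4064–4078, 2010.

[7] S. S. Kozat, A. T. Erdogan, A. C. Singer, and A. H. Sayed, "Transient analysis of adaptive affine combinations," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[8] C. G. Lopes, V. H. Nascimento, and L. F. O. Chamon, "Distributed universal adaptive networks," arXiv:2307.05746, 2023.

[9] V. H. Nascimento and J. C. M. Bermudez, "Probability of divergence for the least-mean fourth algorithm," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[10] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai, "On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning," arXiv:2102.00185, 2021.

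[11] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[12] K. R. Duffy and S. P. Meyn, "Most likely paths to error when estimating the mean of a reflected random walk," *Performance Evaluation*, vol. 67, 2010.

[13] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[14] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
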